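# A Short Proof of the Discretization Error Bounds for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of De Vito, Rosasco and Caponnetto on the residual and the reconstruction error of discretized Tikhonov regularization. The perturbation is controlled by one inequality in the plane, used twice, and a single Cauchy estimate gives both the existence of the generalized solution and the rate at which it is approached. All constants and the full range of source conditions are retained.

*Keywords:* inverse problems; Tikhonov regularization; discretization; learning from examples.

*Mathematics Subject Classification 2020:* 47A52, 65J20, 68T05

## 1. Introduction

Consider a linear equation

$$Af=g, \tag{1.1}$$

in which $A:\mathcal H\to\mathcal G$ is a bounded operator between Hilbert spaces and $f$ is the unknown. Its generalized solution $f^\dagger$, the least-squares solution of smallest norm, may fail to exist and is in general unstable [1]. A computation usually has access only to a substitute

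$$B_\delta f=g_\delta,\qquad B_\delta:\mathcal H\to\mathcal Z, \tag{1.2}$$

whose datum lies in a third Hilbert space, such as a space of sampled values. Tikhonov regularization then selects the minimizer $f_\delta^\lambda$ of

$$\|B_\delta f-g_\delta\|^2+\lambda\|f\|^2,\qquad \lambda>0. \tag{1.3}$$

De Vito, Rosasco and Caponnetto [2, Th. 3.1] bounded the residual and the reconstruction error of $f_\delta^\lambda$ in terms of $\|B_\delta^*g_\delta-A^*g\|$ and $\|B_\delta^*B_\delta-A^*A\|$. Their argument is the simplest earlier proof of the full statement that we know. It uses the resolvent identity, the polar decompositions of $B_\delta$, $A$ and $A^*$, and the spectral theorem for $B_\delta^*B_\delta$, $A^*A$ and $AA^*$. It also has to convert the hypothesis on $g$ into a source condition on $f^\dagger$.

The proof given here needs no resolvent identity, no polar decomposition and no conversion of the hypothesis. Functional calculus is applied only to $AA^*$, whose powers already occur in the statement. There are two observations. First, testing a normal equation against its own solution confines a pair of norms to a disc, and the constants of the theorem come from the radius and diameter of such discs. Second, $f^\dagger$ need not be constructed before the error is estimated. The distance between two regularized solutions obeys the desired bound, and this forces them to converge to $f^\dagger$.

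Section 2 contains the setting, the theorem, its proof and a comparison with earlier work. Section 3 recalls the consequence for learning from examples.

## 2. Error estimates from energy inequalities

We fix the hypotheses first, and then state and prove the theorem.

### 2.1. *General Setting*

The Hilbert spaces $\mathcal H,\mathcal G,\mathcal Z$ and the bounded operators $A,B_\delta$ are arbitrary. As in [2], the two problems are related by

$$\|g_\delta\|\le M,\qquad \|B_\delta^*g_\delta-A^*g\|\le\delta_1,\qquad \|B_\delta^*B_\delta-A^*A\|\le\delta_2. \tag{2.1}$$

The minimizer of (1.3) is the solution of

$$(B_\delta^*B_\delta+\lambda)f_\delta^\lambda=B_\delta^*g_\delta. \tag{2.2}$$

Let $P$ be the orthogonal projection onto the closure of $\operatorname{Im}A$, so that $A^*P=A^*$. If a vector $f$ satisfies

$$A^*(g-Af)=0\qquad\text{and}\qquad f\perp\ker A, \tag{2.3}$$

then $f^\dagger$ exists and equals $f$. Indeed, the first condition says that $Af=Pg$, so the least-squares solutions form the set $f+\ker A$. The second says that $f$ is the shortest of them.

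Write $L=AA^*$. Its powers are defined by the continuous functional calculus $q\mapsto q(L)$, which respects sums and products, sends real functions to self-adjoint operators, and satisfies $\|q(L)\|\le\sup_{t>0}|q(t)|$.

### 2.2. *Error Estimates*

For $r,R>0$, the regularity of the datum is described by the set

$$\Omega_{r,R}=\{g\in\mathcal G : Pg=L^r\phi\ \text{ for some }\phi\in\mathcal G\text{ with }\|\phi\|\le R\}.$$

**Theorem 2.1** (De Vito, Rosasco and Caponnetto). *Let (2.1) hold, let $\lambda>0$ and let $g\in\Omega_{r,R}$. For $0<r\le1$,*

$$\|Af_\delta^\lambda-Pg\|\le\frac{M}{4\lambda}\,\delta_2+\frac{1}{2\sqrt\lambda}\,\delta_1+R\lambda^r. \tag{2.4}$$

*For $\frac12<r\le\frac32$, the generalized solution exists and*

$$\|f_\delta^\lambda-f^\dagger\|\le\frac{M}{2\lambda^{3/2}}\,\delta_2+\frac1\lambda\,\delta_1+R\lambda^{r-\frac12}. \tag{2.5}$$

The coefficient of $\delta_1$ in (2.4) is half the one stated in [2, Th. 3.1]. The smaller value also follows from [2, Prop. 3.1].

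Approximations of the normal equation were studied earlier in [3,4], and their use in learning theory is developed in [5]. The learning estimates of [6,7] pass from $\mathcal G$ to $\mathcal H$ through the isometry given by the square root of an integral operator, which is the polar decomposition in that setting. A variational proof of convergence rates is given in [8, Sec. 3], but it treats an exact operator and, in the present notation, only $\frac12<r\le1$.

Like [2], we compare $f_\delta^\lambda$ with the regularized solution of the exact problem. We define it in the dual form

$$f^\lambda=A^*(L+\lambda)^{-1}Pg.$$

Then

$$Pg-Af^\lambda=\lambda(L+\lambda)^{-1}Pg, \tag{2.6}$$

and applying $A^*$ gives the normal equation

$$A^*(g-Af^\lambda)=\lambda f^\lambda. \tag{2.7}$$

Prop. 2.1 bounds the distance from $f_\delta^\lambda$ to $f^\lambda$, and Prop. 2.2 bounds the errors of $f^\lambda$.

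**Proposition 2.1.** *Let (2.1) hold and put $\eta=\delta_1+\dfrac{M\delta_2}{2\sqrt\lambda}$. Then*

$$\|A(f_\delta^\lambda-f^\lambda)\|\le\frac{\eta}{2\sqrt\lambda},\qquad \|f_\delta^\lambda-f^\lambda\|\le\frac\eta\lambda.$$

**Proof.** For real $x,y$ and $c\ge0$,

$$x^2+y^2\le cy\quad\Longrightarrow\quad x\le c/2\ \text{ and }\ y\le c, \tag{2.8}$$

because the hypothesis describes the disc with centre $(0,c/2)$ and radius $c/2$.

Put $u=f_\delta^\lambda$ and $w=u-f^\lambda$. Taking the scalar product of (2.2) with $u$ gives

$$\lambda\|u\|^2+\|B_\delta u\|^2\le M\|B_\delta u\|, \tag{2.9}$$

so $\sqrt\lambda\,\|u\|\le M/2$ by (2.8). By (2.2) and (2.7),

$$(A^*A+\lambda)w=(B_\delta^*g_\delta-A^*g)+(A^*A-B_\delta^*B_\delta)u,$$

and the right side has norm at most $\delta_1+\delta_2\|u\|\le\eta$. Taking the scalar product with $w$ gives

$$\|Aw\|^2+\lambda\|w\|^2\le\eta\|w\|. \tag{2.10}$$

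Both claims now follow from (2.8) with $x=\|Aw\|$, $y=\sqrt\lambda\,\|w\|$ and $c=\eta/\sqrt\lambda$. □

**Proposition 2.2.** *Let $g\in\Omega_{r,R}$. For $0<r\le1$ we have $\|Af^\lambda-Pg\|\le R\lambda^r$. For $\frac12<r\le\frac32$, the generalized solution exists and $\|f^\lambda-f^\dagger\|\le R\lambda^{r-\frac12}$.*

**Proof.** Write $Pg=L^r\phi$ with $\|\phi\|\le R$. For $t>0$ and $0\le s\le1$ we have $t^s\lambda^{1-s}\le\max(t,\lambda)\le t+\lambda$, and hence

$$\frac{\lambda t^s}{t+\lambda}\le\lambda^s. \tag{2.11}$$

The first claim follows from (2.6) and (2.11) with $s=r$.

Now let $\frac12<r\le\frac32$ and $0<\mu<\lambda$. Since $\|A^*\psi\|^2=\langle L\psi,\psi\rangle=\|L^{1/2}\psi\|^2$ for all $\psi\in\mathcal G$, the definition of $f^\lambda$ gives

$$\|f^\mu-f^\lambda\|\le R\,\sup_{t>0}\,t^{r+\frac12}\Big(\frac1{t+\mu}-\frac1{t+\lambda}\Big)\le R\,\sup_{t>0}\frac{\lambda\,t^{r-\frac12}}{t+\lambda}\le R\lambda^{r-\frac12}. \tag{2.12}$$

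Here we replaced $1/(t+\mu)$ by $1/t$ and then used (2.11) with $s=r-\frac12$.

The right side of (2.12) tends to $0$ with $\lambda$, so by the Cauchy criterion $f^\mu$ has a limit $f$ as $\mu\to0$. Each $f^\mu$ lies in $\operatorname{Im}A^*\subset(\ker A)^\perp$, and $A^*(g-Af^\mu)=\mu f^\mu\to0$ by (2.7). Thus $f$ satisfies (2.3), so $f=f^\dagger$. Letting $\mu\to0$ in (2.12) gives the second bound. □

Theorem 2.1 follows by adding the bounds of the two propositions, using the triangle inequality.

#### 2.2.1. *Comparison with Earlier Arguments*

The table lists what each step requires in the two proofs.

| Step | Proof in [2] | Proof above |
|---|---|---|
| Size of $f_\delta^\lambda$ | Polar decomposition of $B_\delta$; spectral theorem for $B_\delta^*B_\delta$ | The disc (2.8) |
| Both bounds on $f_\delta^\lambda-f^\lambda$ | Resolvent identity; spectral theorem for $A^*A$; polar decomposition of $A$ | The disc (2.8) again |
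| Residual of $f^\lambda$ | Moving $A$ across a resolvent; (2.11) for $AA^*$ | (2.11) for $AA^*$ |
| Existence of $f^\dagger$ and bound on $f^\lambda-f^\dagger$ | Polar decomposition of $A^*$; transfer of fractional powers from $AA^*$ to $A^*A$; (2.11) for $A^*A$ | The Cauchy estimate (2.12) |

The splitting through $f^\lambda$, its dual form and the use of (2.11) for the residual are classical [1], and that residual estimate is essentially the one in [2]. Testing optimality conditions against a difference of minimizers is also a standard device, related to the stability arguments of [9]. The closest precedent we know for (2.10) is the a posteriori estimate of Clason, Kaltenbacher and Wachsmuth [10, Eq. (3.3)], obtained there by convex duality. Tarrès and Yao [7, Sec. 4] estimate the increments $f^\mu-f^\lambda$ for an online algorithm, in a setting where the limit is already known to lie in $\mathcal H$. Our contribution is to see that these devices suffice: (2.8) recovers the exact constants, and (2.12) replaces the separate construction of $f^\dagger$.

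The proof of Prop. 2.1 also works where no resolvent formula is available. Let the spaces be real, and let $C\subset\mathcal H$ be a closed convex set containing $0$. Let $u$ and $v$ minimize over $C$ the Tikhonov functionals of (1.2) and (1.1), respectively. For all $f\in C$,

$$\langle(B_\delta^*B_\delta+\lambda)u-B_\delta^*g_\delta,\,f-u\rangle\ge0,\qquad \langle(A^*A+\lambda)v-A^*g,\,f-v\rangle\ge0.$$

The choice $f=0$ in the first inequality gives (2.9). Adding the first with $f=v$ to the second with $f=u$ gives (2.10) for $w=u-v$. So both bounds of Prop. 2.1 hold for $u-v$.

## 3. Application to Learning from Examples

We recall, following [2, Sec. 4.3], how the theorem yields a learning rate. Let $(x_i,y_i)$, $1\le i\le n$, be independent samples from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $X$ whose kernel is measurable and satisfies $K(x,x)\le\kappa^2$. Put $K_x=K(\cdot,x)$.

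Take for $A$ the natural map from $\mathcal H$ to $L^2(X,\rho_X)$, and let $g=f_\rho$. Give $\mathcal Z=\mathbb R^n$ the scalar product $\frac1n\sum_i a_ib_i$, and set $B_\delta f=(f(x_i))_i$ and $g_\delta=(y_i)_i$. Then

$$B_\delta^*g_\delta=\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad B_\delta^*B_\delta=\frac1n\sum_{i=1}^n\langle\cdot,K_{x_i}\rangle K_{x_i}$$

have expectations $A^*g$ and $A^*A$.

Pinelis' inequality [11, Th. 3.5] states that independent centred vectors $\xi_i$ in a separable Hilbert space, with $\|\xi_i\|\le b$, satisfy

$$\mathbb P\Big[\,\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|>\frac{\epsilon}{\sqrt n}\Big]\le2e^{-\epsilon^2/(2b^2)},\qquad\epsilon>0.$$

Apply it in $\mathcal H$ with $b=2\kappa M$, and in the space of Hilbert–Schmidt operators with $b=2\kappa^2$. It shows that (2.1) holds with $\delta_1=\delta_2=\epsilon/\sqrt n$, outside an event of probability at most

$$2e^{-\epsilon^2/(8\kappa^2M^2)}+2e^{-\epsilon^2/(8\kappa^4)}.$$

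Suppose that $f_\rho\in\Omega_{r,R}$ with $0<r\le1$, and choose $\lambda=n^{-1/(2r+2)}$. Then $n^{-1/2}=\lambda^{r+1}$ and $\lambda\le1$, so outside that event (2.4) gives

$$\|f_\delta^\lambda-Pf_\rho\|_{L^2(X,\rho_X)}^2\le\Big(\frac{M+2}{4}\,\epsilon+R\Big)^2n^{-\frac r{r+1}}.$$

This is the rate of [2, Th. 4.1]. The parameter is printed there as $n^{-1/(2r+1)}$, but $n^{-1/(2r+2)}$ is the choice for which (2.4) gives this rate.
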